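# Sample Size Determination For An Arbitrary Design And Subsampling In A Linear Regression Model With Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear regression whose errors are independent, have mean zero, and obey a known bound on their $q$-th moments, $1<q\le 2$. For every full-rank design and every level $1-\alpha\ge 1/2$, we find how many replications of the design are needed for a confidence region of prescribed volume, up to a factor that depends only on $q$. No condition is placed on the dimension $p$, the leverage scores or the condition number. For $q=2$, a necessary and sufficient condition is given for the normal theory formula to be correct within a bounded factor. That formula is shown to be asymptotically exact if $p+\log(1/\alpha)\to\infty$ and the largest leverage score is $o(p/\log(1/\alpha))$. Also for $q=2$, and for subsample sizes above a constant multiple of $p+\log(1/\alpha)$, a subsample is constructed whose range of error at level $1-\alpha$ is within a constant factor of the best attainable at level $1-\alpha^2$. The regions need not be convex.

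**Keywords** Confidence region; Heavy tails; Leverage scores; Minimax volume; Optimal subsampling; Sample size determination

## 1 Introduction

Consider the linear regression model

$$y_i=\mathbf x_i^\top\boldsymbol\beta+\varepsilon_i,\quad i=1,\dots,n,\tag{1}$$

with a nonrandom design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)^\top$ of rank $p$. Zhang, Tan and Peng (2023)[22] proposed to measure a confidence region by the $p$-th root of its volume, which they called the range of error (ROE). Sample size determination (SSD) then asks for the least amount of data that yields a given ROE at level $1-\alpha$. For normal errors of variance $\sigma^2$, their formula for ellipsoids amounts to the ROE

$$\epsilon_N=\sigma\,\omega_p^{1/p}\sqrt{\chi^2_\alpha(p)}\ \det(\mathbf X^\top\mathbf X)^{-1/(2p)},\tag{2}$$

where $\omega_p$ is the volume of the unit ball and $\chi^2_\alpha(p)$ is the upper $\alpha$-quantile of the chi-square distribution. They also studied, allowing stable errors, when the subsample size needed to approximate the least squares estimator (LSE) stays bounded. Their conditions involve the leverage scores $h_{i,i}$ and the condition number of $\mathbf X$.

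For errors that are not normal, (2) rests on an approximation. In fixed dimension this approximation requires $\max_i h_{i,i}\to0$, see Huber (1973)[10]. It gives no guarantee for small $\alpha$ and is unavailable when the variance is infinite. We ask what the sample size for inference on $\boldsymbol\beta$ really is, when every confidence region is allowed and only a moment of the errors is bounded.

The answer is given by one formula. Suppose that the errors are independent with mean zero and $\mathrm E|\varepsilon_i|^q\le\sigma^q$, where $1<q\le2$ and $\sigma$ is known, and let $\alpha\le1/2$. Up to a factor depending only on $q$, the number of replications of $\mathbf X$ needed for ROE $\epsilon$ is

$$\left\lceil\frac{p+\log(1/\alpha)}{\min\big\{\sum_{i=1}^n\log\big(1+\|\mathbf A\mathbf x_i\|^{q/(q-1)}\big):\ |\det\mathbf A|=(\epsilon/\sigma)^p\big\}}\right\rceil,$$

the minimum being over $p\times p$ matrices. For $q=2$ and small $\epsilon$ this has the order predicted by (2). The logarithm limits how much a single observation can contribute, however large its covariate vector is.

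For $q=2$ we also obtain the exact constant in a wide range. In particular, if $\log(1/\alpha)=o(p)$, then (2) is asymptotically the minimal ROE for *every* sequence of designs, even when all leverage scores equal one.

Most earlier work on confidence statements under moment bounds concerns a mean, see Catoni (2012)[5], Devroye, *et al.* (2016)[7], Lugosi and Mendelson (2019)[14], and van Parys and Zwart (2026)[20]. Closest to our exact result is Catoni and Giulini (2017)[6]. Their region for a mean vector has the diameter given by the Gaussian concentration inequality. That inequality is not sharp when $\log(1/\alpha)$ is proportional to $p$, a regime left aside by Gupta, *et al.* (2024)[8]. Ramdas and Martinez-Taboada (2026)[16] obtained Gaussian efficiency for means in fixed dimension.

In regression, Hsu and Sabato (2016)[9] and Sun, *et al.* (2020)[19] proved deviation bounds under regularity conditions on the covariates. We do not know of earlier matching bounds for each fixed design, or of an exact constant without a condition on the design. The D-optimal subsampling methods of Wang, *et al.* (2019)[21] and Imberg, *et al.* (2023)[11] optimize a covariance determinant, which does not account for the interplay of heavy tails and $\alpha$.

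Our proofs use several known ideas. The region is built from a bounded-influence score, as in Krasker and Welsch (1982)[12]. The design is standardized in the manner of Lewis (1978)[13] and Maronna (1976)[15]. Coverage comes from the Gaussian smoothing of [6], and volume from the change of variables in Barthe (1998)[4]. What joins them is a norm that is weak enough for the score to concentrate, but whose unit ball has nearly the Euclidean volume.

Section 2 gives the sample size formula. Section 3 treats the boundedness and exactness of (2), and Section 4 treats subsampling. Sections 5–7 contain the proofs.

## 2 SSD for an arbitrary design

Throughout, $1<q\le2$, $q'=q/(q-1)$, $0<\alpha\le1/2$, and

$$L=\log(1/\alpha),\qquad\Lambda=\max(p,L).$$

We write $m$ for volume and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change from line to line. Subscripts show any further dependence, and $\asymp$ means equality up to absolute factors. Zero rows of $\mathbf X$ are discarded.

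**Definition 1.** *The minimal ROE $\epsilon^*=\epsilon^*(\mathbf X,\alpha)$ is the infimum of those $\epsilon$ for which some region $R=R(\mathbf y)$ satisfies*

$$P\big(\boldsymbol\beta\in R,\ m(R)\le\epsilon^p\big)\ge1-\alpha$$

*for all $\boldsymbol\beta$ and all independent errors with $\mathrm E\varepsilon_i=0$ and $\mathrm E|\varepsilon_i|^q\le\sigma^q$. If only i.i.d. errors are admitted, we write $\epsilon^*_{\rm iid}$.*

This is the criterion of [22], optimized over regions. Replacing $R$ by the empty set whenever it is too large, we may assume that $m(R)\le\epsilon^p$ always. Some bound such as $\sigma$ must be known, see Bahadur and Savage (1956)[3].

Let $\phi(s)=(q-1)\log(1+s^{q'})$. For $\lambda,t>0$ define

$$\rho(\lambda)=\max\Big\{|\det\mathbf A|^{1/p}:\sum_{i=1}^n\phi(\|\mathbf A\mathbf x_i\|)\le\lambda\Big\},\qquad I(t)=\min_{|\det\mathbf A|=t^p}\sum_{i=1}^n\phi(\|\mathbf A\mathbf x_i\|).\tag{3}$$

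Both are attained because $\mathbf X$ has rank $p$. By scaling $\mathbf A$, one sees that $\rho(\lambda)\le t$ if and only if $\lambda\le I(t)$. Put $\ell=1+\log\{\rho(\Lambda)/\rho(\Lambda/2)\}$.

**Theorem 1.** *For every design of rank $p$,*

$$C_q^{-1}\rho(\Lambda)\ \le\ \epsilon^*/\sigma\ \le\ C\min\{\rho(2\Lambda),\ \ell\rho(\Lambda)\}.\tag{4}$$

On the scale of sample sizes, the two sides of (4) differ only by a constant factor.

**Theorem 2.** *Let $k(\epsilon,\alpha)$ be the least $k$ such that the minimal ROE is at most $\epsilon$ when each row of $\mathbf X$ is observed $k$ times with independent errors. For every design of rank $p$ and every $\epsilon>0$,*

$$\frac{\Lambda}{C_q\,I(\epsilon/\sigma)}\ \le\ k(\epsilon,\alpha)\ \le\ \left\lceil\frac{C_q\,\Lambda}{I(\epsilon/\sigma)}\right\rceil.$$

The upper bounds are attained by the region in Fig. 1, which uses the following norm. Suppose that unit vectors $\mathbf u_i$ and numbers $c_i>0$ satisfy

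$$\sum_{i=1}^nc_i\mathbf u_i\mathbf u_i^\top=\mathbf I_p.\tag{5}$$

For $0<\eta\le1/2$, let

$$M_\eta=\Big\{\mathbf v:\|\mathbf v\|\le1,\ \sum_{i=1}^nc_ie^{2\sqrt p\,|\mathbf u_i^\top\mathbf v|}\le\frac{15p}\eta\Big\},\qquad\|\mathbf s\|_\eta=\max_{\mathbf v\in M_\eta}\mathbf v^\top\mathbf s.\tag{6}$$

For $0<\delta\le1$ and real $z_1,\dots,z_n$, let

$$g(z)=\int_0^z(1+|u|^q)^{-(1+\delta)/q}du,\qquad\mathbf S=\sum_{i=1}^ng(z_i)\mathbf u_i,\qquad T=\sum_{i=1}^n\log(1+|z_i|^q).\tag{7}$$

**Figure 1: The confidence region, with parameters $\lambda\ge p$ and $0<\delta\le1$**

1. Find a maximizer $\mathbf A$ for $\rho(\lambda)$ in (3), and compute
$$s_i=\|\mathbf A\mathbf x_i\|,\quad\mathbf u_i=\frac{\mathbf A\mathbf x_i}{s_i},\quad a_i=\frac{s_i^{q'}}{1+s_i^{q'}},\quad\nu=\sum_{i=1}^na_i,\quad c_i=\frac{pa_i}\nu.\tag{8}$$
These satisfy (5), by Lemma 2 below.
2. For a candidate $\boldsymbol\beta$, compute $\mathbf S$ and $T$ from $z_i=a_i^{1/q}(y_i-\mathbf x_i^\top\boldsymbol\beta)/(450\sigma)$.
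3. Keep $\boldsymbol\beta$ if $T+\tfrac12\delta\sqrt p\,\|\mathbf S\|_{1/2}\le L+p/2+\nu$.

**Example 1.** (One-way layout) Let $q=2$, $\sigma=1$ and $\mathbf X=\mathbf I_p$. Hadamard's inequality and convexity give $I(t)=p\log(1+t^2)$. Hence the required number of observations per group has the order

$$\left\lceil\frac{1+L/p}{\log(1+\epsilon^2)}\right\rceil.$$

For a given ROE, a bounded number per group therefore suffices even at $\alpha=e^{-p}$.

**Example 2.** (Both ends of (4) occur) Keep the setting of Example 1, so that $\rho^2(\lambda)=e^{\lambda/p}-1$. If $p=1$, Chebyshev's inequality gives $\epsilon^*\le C\rho(\Lambda)$, although $\ell\to\infty$ as $\alpha\to0$.

For general $p$, let $\varepsilon_i$ equal $-\beta_i$ with probability $1/(1+\beta_i^2)$ and $1/\beta_i$ otherwise. These errors are admissible, so every valid region satisfies

$$R(\mathbf 0)\supset\Big\{\boldsymbol\beta:\prod_i(1+\beta_i^2)<1/\alpha\Big\}.\tag{9}$$

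Take $L=p^2$ and $U=(L-p\log2)/2$. The set in (9) contains $\{\beta_i\ge1,\ \sum_i\log\beta_i<U\}$, whose volume is $\int_0^Ue^uu^{p-1}du/(p-1)!$. Thus $\epsilon^*\ge pe^{p/2}/C$, which has the order $\ell\rho(\Lambda)$.

**Remark 1.** *The ellipsoid around the LSE does not attain these bounds. Let $q=2$, $\sigma=1$, $\alpha\le1/4$ and $h_{i,i}=p/n$ for all $i$. Take symmetric i.i.d. errors that equal $\pm\sqrt{n/(2\alpha)}$ with total probability $2\alpha/n$ and vanish otherwise. With probability greater than $\alpha$, exactly one error is nonzero. The critical value $\chi^2_\alpha(p)$ must therefore be replaced by at least $p/(2\alpha)$.*

**Remark 2.** *We have not optimized the constants, and they are large. The lower bound in (4) uses errors that are not identically distributed. For $q=2$, the next section gives an i.i.d. version.*

## 3 Boundedness and exactness of the normal theory formula

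In this section $q=2$, and $h=\max_ih_{i,i}$. Replacing $\log(1+s^2)$ by $s^2$ in (3) gives

$$\rho_0^2(\lambda)=(\lambda/p)\det(\mathbf X^\top\mathbf X)^{-1/p}.$$

Recall that $\omega_p^{2/p}\asymp1/p$, and that $\chi^2_a(p)\asymp p+\log(1/a)$ uniformly in $a\le e^{-1/8}$. Hence $\epsilon_N\asymp\sigma\rho_0(\Lambda)$. The cost of heavy tails is measured by

$$\Gamma=\rho(\Lambda)/\rho_0(\Lambda).$$

This ratio depends on $\mathbf X$ only through its column space, so the condition number plays no role.

**Theorem 3.** *Let $q=2$. For every design of rank $p$,*

$$\frac{\Gamma}{C\log(e\Gamma)}\le\frac{\epsilon^*_{\rm iid}}{\epsilon_N}\le\frac{\epsilon^*}{\epsilon_N}\le C\,\Gamma\log(e\Gamma).$$

*Thus, over any family of designs and levels, (2) is correct within a bounded factor if and only if $\Gamma$ is bounded. Moreover, for all $\lambda>0$,*

$$\frac{e^{\lambda/n}-1}{\lambda/n}\le\frac{\rho^2(\lambda)}{\rho_0^2(\lambda)}\le e^{h\lambda/p}.\tag{10}$$

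By (10), $hL=O(p)$ is sufficient for a bounded factor and $L=O(n)$ is necessary. If the first condition is strengthened to $hL=o(p)$, the factor tends to one.

**Theorem 4.** *Let $q=2$. Along any sequence of full-rank designs and levels $\alpha\le1/2$ with*

$$p+L\to\infty\quad\text{and}\quad hL/p\to0,$$

*both $\epsilon^*/\epsilon_N$ and $\epsilon^*_{\rm iid}/\epsilon_N$ tend to one.*

The second condition holds for all designs if $L=o(p)$. For designs with $h=O(p/n)$ it says only that $L=o(n)$, whatever the ratio of $L$ to $p$. We do not claim that it is necessary.

**Remark 3.** *These results concern volume, and do not bound the diameter. Nor can convexity be required in general. For $\mathbf X=\mathbf I_p$ and $\sigma=1$, a convex set containing (9) contains an open cross-polytope of radius $\sqrt{1/\alpha-1}$. Its ROE is therefore at least $2\sqrt{1/\alpha-1}/p$. At $\alpha=e^{-\sqrt p}$ this tends to infinity, while $\epsilon^*$ stays bounded by Theorem 4.*

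## 4 Optimal subsampling

Let $q=2$, and suppose that only $r$ of the $n$ responses can be used. For $\boldsymbol\pi\in[0,1]^n$, define

$$\rho(\boldsymbol\pi,\lambda)=\sup\Big\{|\det\mathbf A|^{1/p}:\sum_{i=1}^n\pi_i\log(1+\|\mathbf A\mathbf x_i\|^2)\le\lambda\Big\}.$$

The inequality $\rho(\boldsymbol\pi,\lambda)\le t$ holds exactly when this sum is at least $\lambda$ for every $\mathbf A$ with $|\det\mathbf A|=t^p$. The sublevel sets in $\boldsymbol\pi$ are therefore closed and convex. Minimizing $\rho(\boldsymbol\pi,\lambda)$ subject to $\sum_i\pi_i\le r$ is a quasi-convex program, and it takes the place of D-optimality. Write $\mathbf X_J$ for the rows indexed by $J$, and $\mathbf 1_J$ for the indicator of $J$.

**Theorem 5.** *Let $q=2$.*

1. *Let $\lambda\ge p$ and $r\ge360\lambda$. Every $\boldsymbol\pi\in[0,1]^n$ with $\sum_i\pi_i\le r$ can be rounded to a set $\hat J$ of at most $r$ rows such that $\rho(\mathbf 1_{\hat J},\lambda)\le5\rho(\boldsymbol\pi,\lambda)$.*
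2. *Let $r\ge720\Lambda$, and let $\hat J$ be the rounding of a minimizer of $\rho(\boldsymbol\pi,2\Lambda)$. Then, for every $J$ with $|J|\le r$ and $\mathbf X_J$ of rank $p$,*
$$\epsilon^*(\mathbf X_{\hat J},\alpha)\le C\,\epsilon^*(\mathbf X_J,\alpha^2).$$
*If $L\le p$, then $\alpha^2$ may be replaced by $\alpha$.*

**Remark 4.** *Independent draws cannot replace the rounding. In a one-way layout with $p\ge2$ groups, $r$ draws from any fixed distribution miss its least likely group with probability at least $(1-1/p)^r$. The mean of that group is then not identified. A finite ROE at overall level $1-\alpha$ thus requires $r\ge(p-1)L$, whereas Theorem 5 applies once $r$ has the order $p+L$.*

## 5 Proof for the sample size formula

Since $\epsilon^*$ is proportional to $\sigma$, we take $\sigma=1$ from now on. Let $\mathbf Z$ be a standard normal vector independent of the errors. A shift of $\mathbf Z$ and Jensen's inequality give

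$$\log\mathrm E_{\mathbf Z}e^{f(\mathbf Z)}\ge\mathrm E_{\mathbf Z}f(\mathbf Z+\boldsymbol\mu)-\|\boldsymbol\mu\|^2/2.\tag{11}$$

Suppose that $f$ is random and $\mathrm Ee^{f(\boldsymbol\xi)}\le1$ for every $\boldsymbol\xi$. By (11), Fubini's theorem and Markov's inequality, with probability at least $1-\alpha$,

$$\mathrm E_{\mathbf Z}f(\mathbf Z+\boldsymbol\mu)\le\log(1/\alpha)+\|\boldsymbol\mu\|^2/2\quad\text{for all }\boldsymbol\mu.\tag{12}$$

This is the smoothing device of [6].

We also use two classical results, see Schneider (2014)[17]. The Blaschke–Santaló inequality states that $m(M)m(M^\circ)\le\omega_p^2$ for a symmetric convex body $M$ with polar $M^\circ$. The Brunn–Minkowski inequality implies $m(B)\le m((B-B)/2)$ for compact $B$.

**Lemma 1.** *Assume (5). Then $\sum_ic_i=p$, each $c_i\le1$, and the following hold.*

(a) *$\det\sum_ic_it_i\mathbf u_i\mathbf u_i^\top\ge\prod_it_i^{c_i}$ for all $t_i>0$.*

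(b) *$|\det\mathbf B|\le\prod_i\|\mathbf B\mathbf u_i\|^{c_i}$ for every invertible $\mathbf B$.*

(c) *$\|\cdot\|_\eta$ is a norm, $\|\cdot\|_\eta\le\|\cdot\|$, and its unit ball has volume at most $\omega_p/(1-\eta)$.*

PROOF. The first two claims follow from (5) by taking the trace and the quadratic form at $\mathbf u_i$. Parts (a) and (b) are known, see [4], and we recall the arguments.

By the Cauchy–Binet formula, the logarithm of the determinant in (a) is convex in $(\log t_i)$. At $t_i\equiv1$ it vanishes and has gradient $(c_i)$. This proves (a). For (b), multiply $\log\|\mathbf B\mathbf u_i\|^2\ge\mathbf u_i^\top\log(\mathbf B^\top\mathbf B)\mathbf u_i$ by $c_i$ and sum.

For (c), let $\mathbf v$ be uniform on the unit ball. The even moments of $\sqrt p\,\mathbf u_i^\top\mathbf v$ are at most those of a standard normal variable. Hence $\mathrm Ee^{2\sqrt p|\mathbf u_i^\top\mathbf v|}\le2e^2<15$, and Markov's inequality gives $m(M_\eta)\ge(1-\eta)\omega_p$. The set $M_\eta$ is a symmetric convex body, and its polar is the unit ball of $\|\cdot\|_\eta$. Now apply the Blaschke–Santaló inequality. □

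**Lemma 2.** *For every $\lambda>0$, the quantities in (8) satisfy (5), and*

$$\log\rho(\lambda')\le\log\rho(\lambda)+\frac{\lambda'-\lambda}{q\nu}\quad\text{for all }\lambda'>0.\tag{13}$$

*In particular, $\log\rho$ is concave. If $\lambda\ge p$, then $\nu\ge p/2$.*

PROOF. At a maximizer, $\sum_i\phi(s_i)=\lambda$. Note that $s_i\phi'(s_i)=qa_i$. Under the perturbation $\mathbf A\mapsto(\mathbf I+\mathbf H)\mathbf A$, the first-order changes of $\log|\det\mathbf A|$ and of the constraint are $\mathrm{Tr}\,\mathbf H$ and $q\sum_ia_i\mathbf u_i^\top\mathbf H\mathbf u_i$. By the Lagrange rule, $\sum_ia_i\mathbf u_i\mathbf u_i^\top$ is a multiple of $\mathbf I_p$. This is (5).

Let $\mathbf A'$ be a maximizer for $\lambda'$, and put $\mathbf B=\mathbf A'\mathbf A^{-1}$. Since $u\mapsto\phi(e^u)$ is convex,

$$\phi(\|\mathbf A'\mathbf x_i\|)\ge\phi(s_i)+qa_i\log\|\mathbf B\mathbf u_i\|.$$

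Summing and using Lemma 1(b) gives (13).

Finally, suppose that $\nu<p/2$. Then $c_i\le1$ forces $a_i<1/2$. Hence $\phi(s_i)=-(q-1)\log(1-a_i)\le2a_i$, and $\lambda\le2\nu<p$. □

**Lemma 3.** *Assume (5). Let $z_1,\dots,z_n$ be independent with $\mathrm Ez_i=0$ and $\mathrm E|z_i|^q\le\kappa c_i$. With probability at least $1-\alpha$, the statistics in (7) satisfy*

$$T+\tfrac12\delta\sqrt p\,\|\mathbf S\|_\eta\le\log(1/\alpha)+p/2+225\kappa p/\eta.$$

PROOF. We have $|g(z)|\le\min(|z|,2/\delta)$ and $0\le1-g'(z)\le\min(1,2|z|^q)$. Thus $G=\delta g/2$ satisfies

$$|G(z)|\le1,\qquad G(z)^2\le|z|^q,\qquad|G(z)-\delta z/2|\le|z|^q.$$

Using $e^u\le1+u+u^2e^{|u|}/2$, we get for every real $\zeta$

$$(1+|z|^q)e^{\zeta G(z)}\le1+\frac{\zeta\delta z}2+|z|^q\Big\{|\zeta|+\Big(1+\frac{\zeta^2}2\Big)e^{|\zeta|}\Big\}\le1+\frac{\zeta\delta z}2+|z|^qe^{2|\zeta|}.$$

By independence, (12) therefore applies to

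$$f(\boldsymbol\xi)=T+\tfrac12\delta\,\boldsymbol\xi^\top\mathbf S-\kappa\sum_ic_ie^{2|\mathbf u_i^\top\boldsymbol\xi|}.$$

Take $\boldsymbol\mu=\sqrt p\,\mathbf v$ with $\mathbf v\in M_\eta$. The smoothed last term is at most $15\kappa\cdot15p/\eta$. Maximizing over $\mathbf v$ completes the proof. □

PROOF (of Theorem 1, upper bound). Let $R$ be the region of Fig. 1. It has coverage at least $1-\alpha$, by Lemma 3 with $\eta=1/2$ and $\kappa=\nu/(450p)$. We bound its volume for every $\mathbf y$. Put $c=p/\nu\le2$ and $\theta=c(1+\delta)/q$.

The map $\boldsymbol\beta\mapsto-\mathbf A^{-1}\mathbf S$ is the gradient of a strictly convex function, so $\boldsymbol\beta\mapsto\mathbf S$ is injective. In view of the identity

$$a_i^{1/q}s_i=a_ie^{\phi(s_i)/q},\tag{14}$$

its derivative is

$$\dot{\mathbf S}=-\frac1{450c}\Big(\sum_ic_i\,e^{\phi(s_i)/q}g'(z_i)\,\mathbf u_i\mathbf u_i^\top\Big)\mathbf A^{-\top}.$$

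Since $c_i\le c$, we have $\prod_ig'(z_i)^{c_i}\ge e^{-\theta T}$. Since $(1-a_i)\phi(s_i)\le a_i$, we also have $\sum_ic_i\phi(s_i)\ge c\lambda-p$. Lemma 1(a) now gives

$$|\det\dot{\mathbf S}|^{-1}\le\{450ec\r(\lambda)\}^p\exp(\theta T-c\lambda/q),$$

where $\r(\lambda)$ stands for $\rho(\lambda)$.

On $R$, bound $T$ by the inequality in Step 3, and change variables from $\boldsymbol\beta$ to $\mathbf S$. By Lemma 1(c), $\int\exp(-b\|\mathbf s\|_{1/2})\,d\mathbf s\le2p!\,\omega_pb^{-p}$ for $b>0$. Hence

$$m(R)\le\{450ec\,\rho(\lambda)\}^p\exp\{\theta(L+p/2+\nu)-c\lambda/q\}\cdot\frac{2p!\,\omega_p}{(\theta\delta\sqrt p/2)^p}.$$

Here $c/2\le\theta\le2c$, $\theta(p/2+\nu)\le4p$, and $(p!\,\omega_p)^{1/p}\le C\sqrt p$. Consequently,

$$m(R)^{1/p}\le\frac C\delta\,\rho(\lambda)\exp\Big\{\frac{(1+\delta)L-\lambda}{q\nu}\Big\}.$$

The choice $\lambda=2\Lambda$, $\delta=1$ gives the bound $C\rho(2\Lambda)$. The choice $\lambda=\Lambda$, $\delta=\min(1,\nu/\Lambda)$ gives $C\rho(\Lambda)\max(1,\Lambda/\nu)$. By (13) with $\lambda'=\Lambda/2$, we have $\Lambda/\nu\le4\ell$. □

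PROOF (of Theorem 1, lower bound). Use (8) with $\lambda=\Lambda$. Write $\rho=\rho(\Lambda)$ and $Z_i=\mathbf u_i^\top\mathbf Z$.

*Case $L\ge p$.* We use two-point errors, as in [7]. Given $\boldsymbol\beta$, let $d_i=3|\mathbf x_i^\top\boldsymbol\beta|$. Let $\varepsilon_i$ equal $-\mathbf x_i^\top\boldsymbol\beta$ with probability $w_i=e^{-\phi(d_i)}$, and otherwise the value that makes its mean zero.

If $d_i=0$, then $\varepsilon_i=0$. Otherwise put $b=d_i^{q'}/(1+d_i^{q'})$ and $\theta=q-1$. Then $w_i=(1-b)^\theta\le1-\theta b$ and $w_id_i^q=b^\theta$, so

$$3^q\,\mathrm E|\varepsilon_i|^q=w_id_i^q\Big\{1+\Big(\frac{w_i}{1-w_i}\Big)^\theta\Big\}\le1+\theta^{-\theta}<3.$$

The errors are thus admissible, and $P(\mathbf y=\mathbf 0)=\prod_iw_i$. It follows that $R(\mathbf 0)$ contains every $\boldsymbol\beta$ with $\sum_i\phi(d_i)<L$.

Now let $\boldsymbol\beta=\mathbf A^\top\mathbf Z/(3\gamma)$, where $\gamma^{q'}=2\mathrm E|Z_1|^{q'}$. By $\log(1+u)\le u$,

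$$\sum_i\phi(d_i)\le L+(q-1)\sum_ia_i\big(|Z_i/\gamma|^{q'}-1\big).$$

By Markov's inequality, the last sum is negative with probability at least $1/2$. The density of $\boldsymbol\beta$ is at most $(3\gamma/\rho)^p$. Hence $m(R(\mathbf 0))\ge\frac12\{\rho/(3\gamma)\}^p$.

*Case $L<p$.* Take the prior $\boldsymbol\beta=\mathbf A^\top\mathbf Z$. Fix a row and drop its index, so that $d=\mathbf x^\top\boldsymbol\beta=sZ$. Put

$$U=\max(1,|Z|^{q'}),\qquad b=sU^{1/q'},\qquad w=\frac{b^{q'}}{1+b^{q'}},\qquad\Delta=w^{-1/q}.$$

Given $\boldsymbol\beta$, and independently across rows, let $y=0$ with probability $1-w$ and $y\sim\mathscr N(d/w,\Delta^2)$ otherwise.

Then $y$ has mean $d$. Since $|d|\le b$, we have $(1-w)|d|^q\le1$ and $|d|(1-w)/w\le b^{1-q'}\le\Delta$. Thus $\mathrm E|y-d|^q\le1+4$. These errors are admissible for $\sigma=5$, and by scaling it suffices to treat that value.

Compare the law of $y$ with the reference law that puts mass $1-a$ at zero and is otherwise $\mathscr N(0,\Delta_0^2)$, where $\Delta_0=s/a$. We have $a\le w\le Ua$. By (14), $0\le\log(\Delta_0/\Delta)\le\log U+\phi(s)$. The Kullback–Leibler divergence is therefore at most

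$$w\log U+w\Big\{\log\frac{\Delta_0}\Delta+\frac{d^2}{2w^2\Delta_0^2}\Big\}\le2aU\log U+\phi(s)+\frac{aZ^2}2.$$

Since $a\le\phi(s)/(q-1)$, its prior mean is at most $C_q\phi(s)$.

Let $P$ be the joint law of $(\boldsymbol\beta,\mathbf y)$, and let $Q$ be the product of the prior and the reference laws. Summing over the rows gives $\mathrm{KL}(P\|Q)\le C_qp$. A valid region has $P(\boldsymbol\beta\in R)\ge1/2$ and $Q(\boldsymbol\beta\in R)\le(\epsilon/\rho)^p$. The data processing inequality yields

$$C_qp\ge\frac p2\log(\rho/\epsilon)-\log2.$$

This is the required bound. □

PROOF (of Theorem 2). Replicating the design $k$ times replaces $\rho(\lambda)$ by $\rho(\lambda/k)$. For $K\ge1$ we have $\phi(Ks)\le K^{q'}\phi(s)$, and hence $I(Kt)\le K^{q'}I(t)$. Let $K\ge1$ exceed both constants in (4).

If ROE $\epsilon$ is attainable, then $\rho(\Lambda/k)\le K\epsilon$, so $\Lambda/k\le K^{q'}I(\epsilon)$. Conversely, if $2\Lambda/k\le K^{-q'}I(\epsilon)$, then $2\Lambda/k\le I(\epsilon/K)$. Hence $\rho(2\Lambda/k)\le\epsilon/K$, and ROE $\epsilon$ is attainable. □

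## 6 Proof for boundedness and exactness

The following lemma extends the classical argument for the minimaxity of the normal ellipsoid, see Stein (1962)[18].

**Lemma 4.** *Given random scales $\varsigma_i>0$, let the errors be independent $\mathscr N(0,\varsigma_i^2)$. Suppose that $\sum_i\mathbf x_i\mathbf x_i^\top/\varsigma_i^2\preceq\mathbf M$ with probability at least $w>\alpha$, for a fixed matrix $\mathbf M$. If a region has ROE $\epsilon$ and level $1-\alpha$ for all $\boldsymbol\beta$, then*

$$\epsilon^2\ge\omega_p^{2/p}\,\chi^2_{\alpha/w}(p)\det(\mathbf M)^{-1/p}.$$

*In particular, $\epsilon^*_{\rm iid}\ge\epsilon_N$ for $q=2$.*

PROOF. Take the prior $\mathscr N(\mathbf 0,K\mathbf I_p)$ and condition on $\mathbf y$ and the scales. On the stated event, the posterior is normal with precision at most $\mathbf M+\mathbf I_p/K$. Among sets of a given volume, its concentration ellipsoid has the greatest mass. Thus

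$$\alpha\ge w\,P\big\{\chi^2(p)>\epsilon^2\omega_p^{-2/p}\det(\mathbf M+\mathbf I_p/K)^{1/p}\big\}.$$

Let $K\to\infty$. □

All ratios in Theorems 3 and 4 are invariant under linear reparametrization. In the rest of this section we assume $\mathbf X^\top\mathbf X=\mathbf I_p$, so that $h_{i,i}=\|\mathbf x_i\|^2$.

PROOF (of Theorem 3). For the left side of (10), take $\mathbf A=\{(n/p)(e^{\lambda/n}-1)\}^{1/2}\mathbf I_p$, which is feasible by Jensen's inequality.

For the right side, let $\mathbf A$ be a maximizer and put $b_i=\log(1+\|\mathbf A\mathbf x_i\|^2)$. Then $\|\mathbf A\mathbf x_i\|^2\le b_ie^{b_i}$. Lemma 1(b) with $c_i=h_{i,i}$, followed by Jensen's inequality, gives

$$2\log|\det\mathbf A|\le\sum_ih_{i,i}\log\frac{b_i}{h_{i,i}}+\sum_ih_{i,i}b_i\le p\log\frac\lambda p+h\lambda.$$

This proves (10).

Since $\rho\ge\rho_0$, we have $\ell\le1+\log(\sqrt2\,\Gamma)$. The upper bound now follows from Theorem 1. For the lower bound, it suffices to prove $\epsilon^*_{\rm iid}\ge\rho(\Lambda)/(C\ell)$. If $L<p$, this follows from (10) and $\epsilon^*_{\rm iid}\ge\epsilon_N$.

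Let $L\ge p$. Put $\delta=1/(4\ell)$, and use (8) with $\lambda=(1-2\delta)L$. By (10), $\ell\le2L/p$, so $\delta L\ge1/8$. The concavity of $\log\rho$ gives

$$\log\rho(\lambda)\ge(1-4\delta)\log\rho(L)+4\delta\log\rho(L/2)\ge\log\rho(L)-1.$$

Let $\varsigma_i^2=\delta Y_i/(1+\delta)$, where the $Y_i$ are i.i.d. with $P(Y_i>y)=y^{-1-\delta}$ for $y\ge1$. The errors in Lemma 4 are then i.i.d. with variance one. The event that $Y_i\ge1+s_i^2$ for all $i$ has probability $e^{-(1+\delta)\lambda}\ge\alpha^{1-\delta}$. On this event, by Lemma 2,

$$\sum_i\frac{\mathbf x_i\mathbf x_i^\top}{\varsigma_i^2}\preceq\frac2\delta\sum_i\frac{\mathbf x_i\mathbf x_i^\top}{1+s_i^2}=\frac{2\nu}{\delta p}\mathbf A^{-1}\mathbf A^{-\top}.$$

Now $\nu\le\lambda\le L$ and $\chi^2_{\alpha^\delta}(p)\ge\delta L/C$. Lemma 4 gives $\epsilon^*_{\rm iid}\ge\delta\rho(\lambda)/C$, as required. □

PROOF (of Theorem 4). By Lemma 4, only an upper bound on $\epsilon^*$ is needed. Passing to subsequences, we may assume that $L/p$ either tends to zero or is bounded away from zero. Put $L'=\log(2/\alpha)$.

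Use (5)–(7) with $c_i=h_{i,i}$, $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$ and $\delta=1$, so that $g=\arctan$. For $\kappa>0$ to be chosen, let

$$e_i(\boldsymbol\beta)=y_i-\mathbf x_i^\top\boldsymbol\beta,\qquad z_i=\sqrt{\kappa c_i}\,e_i(\boldsymbol\beta),\qquad\bar{\mathbf S}=\mathbf S/\sqrt\kappa.$$

The derivative of $\bar{\mathbf S}$ is $-\sum_ic_i(1+z_i^2)^{-1}\mathbf u_i\mathbf u_i^\top$. Thus $\bar{\mathbf S}$ is injective and 1-Lipschitz, and its absolute Jacobian is at least $e^{-hT}$ by Lemma 1(a). By Lemma 1(c), for every $\mathbf y$ and all $a,b\ge0$,

$$m\{\boldsymbol\beta:\|\bar{\mathbf S}\|_\eta\le a,\ T\le b\}\le\frac{\omega_p\,a^pe^{hb}}{1-\eta}.\tag{15}$$

For $\mathbf v\in M_\eta$, write $\bar v_i=\sqrt p\,\mathbf u_i^\top\mathbf v$.

*Case 1: $L/p\to0$.* Then $p\to\infty$. Take $\kappa=(L'/p)^{1/4}\to0$ and $\eta=1/2$. At the true parameter, $\bar{\mathbf S}=\sum_i\psi_i\mathbf x_i$ with $\psi_i=\arctan(z_i)/\sqrt{\kappa c_i}$. These variables are independent and satisfy

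$$|\mathrm E\psi_i|\le\sqrt{\kappa c_i},\qquad\mathrm{Var}(\psi_i)\le1,\qquad|\psi_i-\mathrm E\psi_i|\le4/\sqrt{\kappa c_i}.$$

Hence $\|\mathrm E\bar{\mathbf S}\|^2\le\sum_i(\mathrm E\psi_i)^2\le\kappa p$. Moreover, (12) applies to

$$f(\boldsymbol\xi)=\kappa\,\boldsymbol\xi^\top(\bar{\mathbf S}-\mathrm E\bar{\mathbf S})-\frac{\kappa^2}2\sum_ic_i(\mathbf u_i^\top\boldsymbol\xi)^2e^{4\sqrt\kappa|\mathbf u_i^\top\boldsymbol\xi|}.$$

Take $\boldsymbol\mu=\kappa\sqrt p\,\mathbf v$ with $\mathbf v\in M_{1/2}$. For $W\sim\mathscr N(\kappa\bar v_i,1)$ and $\kappa\le1/16$,

$$\mathrm EW^2e^{4\sqrt\kappa|W|}\le1+\kappa^2\bar v_i^2+4\sqrt\kappa\,\mathrm E|W|^3e^{|W|}\le1+C\sqrt\kappa\,e^{2|\bar v_i|}.$$

It follows that, with probability at least $1-\alpha/2$,

$$\kappa^2\sqrt p\,\|\bar{\mathbf S}-\mathrm E\bar{\mathbf S}\|_{1/2}\le L'+\kappa^2p(1+C\sqrt\kappa).$$

As $L'=\kappa^4p$, this gives $\|\bar{\mathbf S}\|_{1/2}\le\sqrt p(1+C\sqrt\kappa)$. Also $\mathrm Ee^T\le e^{\kappa p}$, so $T\le\kappa p+L'$ with probability at least $1-\alpha/2$.

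These two inequalities define a valid region. By (15), its ROE is at most $(1+o(1))\omega_p^{1/p}\sqrt p$. Since $\chi^2_\alpha(p)\ge(1-o(1))p$, Case 1 is proved.

*Case 2: $L/p$ is bounded away from zero.* Let $\kappa>1$ solve $\kappa-1-\log\kappa=2L'/p$, and put

$$t^2=p\kappa,\qquad\tau=1-1/\kappa.$$

Then $\tau$ is bounded away from zero and $t\to\infty$. Since $\kappa=O(L/p)$, we also have $h\kappa\to0$. Fix $\eta\le1/2$ and $K\ge1$. We shall intersect two regions of level $1-\alpha/2$. The first can be covered by few balls, and the second has nearly the normal volume inside each ball.

*The first region.* By Lemma 3, we may take

$$R_1=\{\boldsymbol\beta:\|\bar{\mathbf S}\|_\eta\le C_\eta t,\ T\le C_\eta t^2\}.$$

The inequality $\log\{1+(a+b)^2\}\le2\log(1+a^2)+2b^2$ gives

$$T(\boldsymbol\beta+\mathbf d)\le2T(\boldsymbol\beta)+2h\kappa\|\mathbf d\|^2.$$

Hence, at all points within distance $Kt$ of $R_1$, we have $hT=o(p)$ and $\|\bar{\mathbf S}\|_\eta\le(C_\eta+K)t$, uniformly in $\mathbf y$.

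Suppose that $N$ points of $R_1$ are more than $2Kt$ apart. The balls of radius $Kt$ around them are disjoint. Applying (15) to their union, we find

$$N\le e^{o(p)}(1+C_\eta/K)^p/(1-\eta).\tag{16}$$

A maximal such set yields a cover of $R_1$ by $N$ closed balls of radius $2Kt$.

*The second region.* Let $F(u)=1+u+u^2/2$, as in [5], and put

$$R_2=\Big\{\boldsymbol\beta:\mathrm E_{\mathbf Z}\prod_iF\big(\sqrt\tau\,\mathbf x_i^\top\mathbf Z\,e_i(\boldsymbol\beta)\big)\le e^{\tau t^2/2}\Big\}.$$

At the true parameter, the left side has mean at most $\mathrm Ee^{\tau\|\mathbf Z\|^2/2}=\kappa^{p/2}$. Since $e^{\tau t^2/2}=2\kappa^{p/2}/\alpha$, the level of $R_2$ is at least $1-\alpha/2$.

As $2F(u)=1+(1+u)^2$, the Cauchy–Schwarz inequality gives, with $s=(a+b)/2$,

$$\sqrt{F(a)F(b)}\ge\max(1/2,|1+s|)\ge\exp(s-|s|^{4/3}).\tag{17}$$

The last step follows from $\log(1+s)\ge s-s^2$ on $[-1/2,1]$, and is immediate outside that interval.

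Let $\boldsymbol\beta,\boldsymbol\beta'\in R_2$ lie in one ball of radius $2Kt$, and put $\mathbf d=(\boldsymbol\beta'-\boldsymbol\beta)/2$. Replace $\mathbf Z$ by $-\mathbf Z$ in the condition for $\boldsymbol\beta'$. The Cauchy–Schwarz inequality and (17) then yield

$$e^{\tau t^2/2}\ge\mathrm E_{\mathbf Z}\exp\Big(\sqrt\tau\,\mathbf Z^\top\mathbf d-\sum_i|\mathbf x_i^\top\mathbf Z|^{4/3}|\mathbf x_i^\top\mathbf d|^{4/3}\Big).$$

Apply (11) with $\boldsymbol\mu=\sqrt\tau\,t\mathbf v$ and $\mathbf v\in M_\eta$. By (6),

$$\mathrm E_{\mathbf Z}\sum_i\{\mathbf x_i^\top(\mathbf Z+\boldsymbol\mu)\}^4\le Ch\kappa^2\sum_ic_i(1+\bar v_i^4)\le C_\eta h\kappa\,t^2.$$

Hölder's inequality and $\sum_i(\mathbf x_i^\top\mathbf d)^2=\|\mathbf d\|^2$ now give

$$\tau t\,\mathbf v^\top\mathbf d\le\tau t^2+\|\mathbf d\|^{4/3}(C_\eta h\kappa\,t^2)^{1/3}=\tau t^2+o(t^2).$$

Thus $\|\mathbf d\|_\eta\le(1+o(1))t$, uniformly in $\mathbf y$. By the Brunn–Minkowski inequality and Lemma 1(c), the part of $R_2$ in any such ball has volume at most $\{(1+o(1))t\}^p\omega_p/(1-\eta)$.

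*Conclusion.* Combining this bound with (16) for the valid region $R_1\cap R_2$, we obtain

$$\limsup\frac{\epsilon^*}{\omega_p^{1/p}t}\le\frac{1+C_\eta/K}{(1-\eta)^2}.$$

Let $K\to\infty$ and then $\eta\to0$. It remains to check that $\chi^2_\alpha(p)\ge(1-o(1))t^2$.

Take $\kappa_1=(1-\gamma)\kappa$, with $\gamma>0$ fixed and so small that $\kappa_1-1$ is bounded away from zero. On $[1,\infty)$ the chi-square density has logarithmic derivative at least $-1$, so the tail probability is at least the density. By Stirling's formula,

$$P\{\chi^2(p)>p\kappa_1\}\ge\frac{\exp\{-p(\kappa_1-1-\log\kappa_1)/2\}}{C\kappa_1\sqrt p}\ge\frac{\alpha\exp\{\gamma(1-1/\kappa_1)t^2/2\}}{Ct^2}.$$

The right side eventually exceeds $\alpha$. Hence $\chi^2_\alpha(p)\ge(1-\gamma)t^2$ eventually. □

## 7 Proof for optimal subsampling

We need the rounding theorem of Allen-Zhu, *et al.* (2021)[2]. It gives the factor $1-3\gamma$ for budgets of at least $5p/\gamma^2$, and we state the case $\gamma=1/6$. If the matrix on the right below is singular, the theorem is applied on its range. If there are at most $b$ vectors, all of them are taken.

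**Lemma 5.** *Let $b\ge180p$ be an integer, and let $t_i\in[0,1]$ satisfy $\sum_it_i\le b$. There is a set $J$ with $|J|\le b$ such that*

$$\sum_{i\in J}\mathbf x_i\mathbf x_i^\top\succeq\frac12\sum_it_i\mathbf x_i\mathbf x_i^\top.$$

We apply it repeatedly to the rows not yet chosen. Peeling of this kind is used for robust coresets by Agarwal, *et al.* (2008)[1].

PROOF (of Theorem 5). We may assume that $\sum_i\pi_i\mathbf x_i\mathbf x_i^\top$ is positive definite, since otherwise $\rho(\boldsymbol\pi,\lambda)=\infty$. Let $K=\lceil\lambda/p\rceil$ and $b=\lfloor r/K\rfloor$. Then $b\ge180p$ and $b\ge r/(2K)$.

Choose disjoint sets $J_1,\dots,J_K$ in turn, each by Lemma 5 with $t_i=\pi_i/(2K)$ on the remaining rows. Their union $\hat J$ has at most $r$ elements. For every $k$,

$$K\sum_{i\in J_k}\mathbf x_i\mathbf x_i^\top\succeq\frac{\mathbf G}4,\qquad\text{where }\ \mathbf G=\sum_{i\notin\hat J}\pi_i\mathbf x_i\mathbf x_i^\top.\tag{18}$$

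Let $\mathbf A$ be invertible and feasible for $\rho(\mathbf 1_{\hat J},\lambda)$. Put

$$w_i=\frac1{1+\|\mathbf A\mathbf x_i\|^2},\qquad\mathbf M_k=\sum_{i\in J_k}w_i\mathbf x_i\mathbf x_i^\top,\qquad\mathbf M=\sum_k\mathbf M_k.$$

Then $\prod_{i\in\hat J}w_i\ge e^{-\lambda}\ge e^{-Kp}$.

With $\mathbf M$ held fixed, $\det(\mathbf M+K\mathbf M_k)$ is affine in each weight of $\mathbf M_k$, with nonnegative coefficients. Raising that weight from $w_i$ to one therefore multiplies the determinant by at most $1/w_i$. By the concavity of $\log\det$ and (18),

$$\det(2\mathbf M)\ge\prod_k\det(\mathbf M+K\mathbf M_k)^{1/K}\ge e^{-p}\det(\mathbf M+\mathbf G/4).$$

Thus $\det\mathbf M\ge(8e)^{-p}\det(\mathbf M+\mathbf G)>0$.

Let $s=\sum_{i\in\hat J}(1-w_i)=\mathrm{Tr}(\mathbf A\mathbf M\mathbf A^\top)$ and $\mathbf B=(s/p)^{1/2}(\mathbf M+\mathbf G)^{-1/2}$. The inequality of arithmetic and geometric means gives

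$$|\det\mathbf A|^{2/p}\le\frac s{p\det(\mathbf M)^{1/p}}\le8e\,|\det\mathbf B|^{2/p}.$$

To see that $\mathbf B$ is feasible for $\boldsymbol\pi$, use $\log(1+u)\le\log(1/w_i)+w_i(1+u)-1$ on $\hat J$, and $\log(1+u)\le u$ elsewhere. This gives

$$\sum_i\pi_i\log(1+\|\mathbf B\mathbf x_i\|^2)\le\lambda-s+\mathrm{Tr}\{\mathbf B(\mathbf M+\mathbf G)\mathbf B^\top\}=\lambda.$$

Since $\sqrt{8e}<5$, part 1 follows.

For part 2, Theorem 1 and the choice of $\boldsymbol\pi$ give

$$\epsilon^*(\mathbf X_{\hat J},\alpha)\le C\rho(\mathbf 1_{\hat J},2\Lambda)\le5C\rho(\mathbf 1_J,2\Lambda).$$

If $L\ge p$, the right side is at most a constant multiple of $\epsilon^*(\mathbf X_J,\alpha^2)$, by the lower bound in Theorem 1. If $L\le p$, Lemma 2 gives $\rho(\mathbf 1_J,2p)\le e\rho(\mathbf 1_J,p)$. The right side is then at most a constant multiple of $\epsilon^*(\mathbf X_J,\alpha)$, which does not exceed $\epsilon^*(\mathbf X_J,\alpha^2)$. □
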